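\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cleveref}

\newcommand{\cc}{\mathbf{c}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\qq}{\mathbf{q}}

\begin{document}
\title{Constant-Factor and Sybil-Proof Procurement Beyond Winner-Take-All}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Constant-Factor and Sybil-Proof Procurement}
\institute{}
\maketitle

\begin{abstract}
A protocol that buys computation may prefer to spread the work over many suppliers, even though one of them is cheapest. Garimidi, Neuder, and Roughgarden do so with the truthful $\alpha$-proportional rule, whose social cost with $n$ suppliers is within a factor $1+(n/\alpha)^{1/\alpha}$ of the minimum. We remove the dependence on $n$. For every $\alpha>1$, we give a truthful mechanism with approximation $\alpha/(\alpha-1)$ whose social cost never exceeds that of the proportional rule. For every $k$, it keeps that rule's worst-case bound on the lead of the $k-1$ largest suppliers, expressed through the ratio of the $k$-th lowest cost to the lowest. No rule that keeps these bounds has a smaller approximation.

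$\qquad$ We then answer their question of whether a Sybil-proof, ex-post safe mechanism can have non-winner-take-all equilibria. With complete information and multi-dimensional bids, any allocation rule with positive shares can be implemented in every pure Nash equilibrium, by bids that can never lose money. The total payment is arbitrarily close to the least possible in such an equilibrium. A simpler mechanism, with three numbers per bid and weaker decentralization, has price of anarchy at most $1+1/\alpha$. These guarantees concern exact equilibria, and necessarily so: under a mild condition on payments, an anonymous mechanism with safe equilibria also has approximate equilibria that are nearly winner-take-all.
\end{abstract}

\section{Introduction}

Prover markets and other blockchain protocols pay outside suppliers to perform costly computation. Giving the whole job to the cheapest supplier minimizes cost, but it leaves the protocol dependent on a single party. Garimidi, Neuder, and Roughgarden~\cite{GNR} propose to treat this as a mechanism design problem. Their central object is the \emph{$\alpha$-proportional allocation rule} ($\alpha$-PAR), under which a supplier with unit cost $c_i$ receives a share proportional to $c_i^{-\alpha}$. They show that the resulting dominant-strategy incentive-compatible (DSIC) mechanism approximates the minimum social cost within $1+(n/\alpha)^{1/\alpha}$ for $\alpha\ge1$~\cite[Theorem~1]{GNR}.

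Two difficulties remain for a protocol that anyone may join:
\begin{itemize}
\item The guarantee deteriorates as suppliers enter. With one supplier of cost $1$ and $n-1$ suppliers of cost $(n-1)^{1/\alpha}$, the $\alpha$-PAR gives half of the work to the expensive ones. Its approximation therefore does grow like $n^{1/\alpha}$.
\item A supplier gains by bidding under several names. Of the two alternatives in~\cite{GNR}, the Tullock contest is Sybil-proof but exposes bidders to losses, while the paid-as-bid mechanism protects them from losses (it is \emph{ex-post safe}) but is not Sybil-proof. Whether both properties are compatible with non-winner-take-all equilibria is the first open problem posed there.
\end{itemize}
This paper addresses both.

\subsection{Summary of results}

We give three mechanisms and two lower bounds. The first mechanism assumes verified identities and private costs. The other two allow free identities and are analyzed, like the non-truthful mechanisms of~\cite{GNR}, at pure Nash equilibria (PNE) under complete information. Throughout, $c_1\le\dots\le c_n$ are the costs.

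\Cref{sec:ladder} begins from the decentralization that an $\alpha$-PAR guarantees. For each $k$, we take its tight worst-case bound, as a function of $c_k/c_1$, on how far the $k-1$ largest shares can be ahead of the $k$-th. We call an allocation $\alpha$-decentralized if it obeys all of these bounds. The \emph{ladder rule} is the cheapest $\alpha$-decentralized allocation on every instance, and it is monotone. Its worst-case approximation over all market sizes is exactly $\alpha/(\alpha-1)$ when $\alpha>1$ (\Cref{thm:ladder}). For example, with $\alpha=2$ it loses a factor of at most $2$, whereas the $2$-PAR can lose a factor of $5.5$ with $101$ suppliers. For $\alpha=1$, the dependence on $n$ falls from linear to logarithmic.

\Cref{sec:roster} drops verified identities. For any allocation rule with positive shares, including the ladder rule and the $\alpha$-PAR, we build a Sybil-proof and ex-post safe mechanism that has a PNE and produces that allocation in every PNE (\Cref{thm:roster}). Ex-post safety as defined in~\cite{GNR} asks only that some safe bid be available. Here the equilibrium bids are themselves safe. The protocol pays the social cost plus $c_2-c_1+\varepsilon c_1$, for any chosen $\varepsilon>0$. The drawback is that each bidder reports the entire cost vector.

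\Cref{sec:contest} gives a Sybil-proof and ex-post safe contest in which a bid is three numbers. For $\alpha\ge1$, it has a safe PNE, no winner-take-all PNE, and price of anarchy at most $1+1/\alpha$ (\Cref{thm:contest}). When $c_1<c_2$, its equilibrium allocation is unique and no share exceeds $c_2^\alpha/(c_1^\alpha+c_2^\alpha)$. Expensive suppliers may receive nothing.

\Cref{sec:limits} shows what safety costs in any anonymous mechanism with free identities. The premium $c_2-c_1$ is necessary in every safe equilibrium that shares the work (\Cref{thm:payment}). Moreover, if $k$ identical suppliers have a safe PNE with total payment $o(k)$, then there are nearly winner-take-all profiles arbitrarily close to being equilibria (\Cref{thm:approx}). \Cref{sec:conclusion} lists open questions.

\subsection{Related Work}

\paragraph*{Non-winner-take-all allocation rules.}
The closest work is~\cite{GNR}, from which we take the model and the desiderata. It notes that social cost can be reduced by allocating only to a fixed number of lowest bids. That modification gives nothing to the remaining suppliers, so it is not $\alpha$-decentralized. In forward auctions, Chawla and Jagadeesan~\cite{CJ} replace proportional allocation by an inverse-proportional rule to obtain welfare guarantees independent of the number of bidders. Epasto et al.~\cite{EMMZ} study the approximation achievable by smooth soft-max functions. Both constrain how the allocation changes between instances, while we constrain its concentration on each instance.

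\paragraph*{Sybil-proof mechanisms.}
For the sale of one item, Pan et al.~\cite{PMSM} prove that the second-price auction is the only symmetric, non-wasteful, truthful, and Sybil-proof mechanism with normalized payments. This is why we turn to Nash equilibria once identities are free. Our lower bounds share with their proof the idea of replicating bids. Mazorra and Della Penna~\cite{MD} study Sybil-proof reward sharing. Li, Wang, and Cartlidge~\cite{LWC} determine which power contests with partial forfeiture are Sybil-proof. In all of those, losers forfeit a positive fraction of their bids. Sarenche and Liu~\cite{SL} deter Sybils in a Bayesian sense by switching to a fallback rule when there are too many submissions.

\paragraph*{Nash implementation and proportional mechanisms.}
The mechanism of \Cref{sec:roster} follows Maskin's~\cite{Maskin} approach: agents announce the state, and disagreement starts a game with no equilibrium. Our task is to make this work when the number of agents is unknown, one agent can pose as many, and no disagreement may impose a loss on an honest bidder. Jackson's~\cite{Jackson} criticism of unbounded mechanisms applies to ours as well. The integral payment in \Cref{sec:contest} adapts those of Maheswaran and Ba\c{s}ar~\cite{MB} and Yang and Hajek~\cite{YH}, which were designed for efficiency. Caragiannis, Fotakis, and Skoulakis~\cite{CFS} use a price that is a power of the total bid weight, and we bound the price of anarchy through the largest share much as they do.

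\section{Model}\label{sec:model}

One divisible unit of work is split among $n\ge2$ agents with unit costs $0<c_1\le\dots\le c_n$. The mechanism does not know this ordering. An \emph{allocation} is a nonnegative vector $\xx$ summing to $1$, and it is \emph{winner-take-all} if some $x_i=1$. Agent $i$, paid $p_i$, has utility $p_i-c_ix_i$.

\begin{definition}[Social cost]
The social cost of $\xx$ is $SC(\cc,\xx)=\sum_ic_ix_i$, and its approximation is $SC(\cc,\xx)/c_1$. The price of anarchy (PoA) is the largest approximation at any PNE.
\end{definition}

Write $x_{(1)}\ge\dots\ge x_{(n)}$ for the sorted shares, and set
\[
r_k=\frac{c_k}{c_1},\qquad \tau_k=\frac{1}{1+(k-1)r_k^\alpha},\qquad T_k(\xx)=\sum_{j\ge k}x_{(j)},
\]
so that $\tau_1=1$ and $T_{n+1}=0$. We measure concentration by the combined lead of the largest agents over the next one. \Cref{lem:par} will show that the following bound is the one guaranteed by the $\alpha$-PAR.

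\begin{definition}[$\alpha$-decentralized]\label{def:dec}
An allocation $\xx$ is $\alpha$-decentralized for $\cc$ if, for $k=2,\dots,n$,
\[
\sum_{j<k}\bigl(x_{(j)}-x_{(k)}\bigr)\le\frac{(k-1)(r_k^\alpha-1)}{1+(k-1)r_k^\alpha}.
\]
\end{definition}

The left side equals $1-kx_{(k)}-T_{k+1}(\xx)$ and the right side equals $1-k\tau_k$. The condition is therefore equivalent to
\begin{equation}\label{eq:rec}
T_k(\xx)\ge\tau_k+\frac{k-1}{k}\,T_{k+1}(\xx).
\end{equation}
In particular, no $k-1$ agents together hold more than $1-\tau_k$, and every share is positive.

In \Cref{sec:ladder}, each agent submits one positive number, and a mechanism is DSIC if reporting one's cost is optimal against all reports of the others. From \Cref{sec:roster} on, costs are common knowledge among the agents and identities are free.

\begin{definition}[Permissionless mechanism]
A permissionless mechanism has a set of allowed bids. Given a nonempty finite multiset of bids, it assigns each bid a share and a payment. The shares are nonnegative and sum to $1$, and identical bids are treated identically.
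\end{definition}

A \emph{strategy} is a finite, possibly empty, multiset of bids. We write $s+t$ for the union of multisets and $Nt$ for $N$ copies of $t$. Let $u_c(s,t)$ be the total utility of an agent with cost $c$ who plays $s$ when the other bids are $t$. A profile is a \emph{$\delta$-PNE} if no agent can gain more than $\delta$ by changing strategy, and a PNE if $\delta=0$. Both equilibria and deviations may use any number of identities.

\begin{definition}[Sybil-proof, after~\cite{GNR}]
A mechanism is Sybil-proof if, for every cost $c$ and nonempty strategy $s$, some single bid $b$ has $u_c(b,t)\ge u_c(s,t)$ for all nonempty $t$.
\end{definition}

\begin{definition}[Safety]
A strategy $s$ is safe for $c$ if $u_c(s,t)\ge0$ for all $t$. As in~\cite{GNR}, a mechanism is ex-post safe if every cost has a safe strategy that earns positive utility against some $t$. A profile is safe if each agent's strategy is safe for its cost.
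\end{definition}

Bids in~\cite{GNR} are real numbers. Our bid sets have the cardinality of $\mathbb{R}$, and Sybil-proofness, safety, and equilibria are unaffected by relabeling bids. Our mechanisms can thus formally be written with scalar bids, although they are naturally multi-dimensional.

\section{Ladder Mechanism}\label{sec:ladder}

We first confirm that \Cref{def:dec} describes the $\alpha$-PAR, which allocates $y_i=c_i^{-\alpha}/\sum_jc_j^{-\alpha}$.

\begin{lemma}[Guarantee of the $\alpha$-PAR]\label{lem:par}
The $\alpha$-PAR is $\alpha$-decentralized for every $\cc$. For each $n$, $k$, and value of $r_k$, the bound in \Cref{def:dec} is the smallest that it always satisfies.
\end{lemma}
\begin{proof}
Let $w_j=r_j^{-\alpha}\le1$ and $R=\sum_{j>k}w_j$. Since $kw_k\le\sum_{j\le k}w_j$,
\[
ky_k+T_{k+1}(\yy)=\frac{kw_k+R}{\sum_{j\le k}w_j+R}\ge\frac{kw_k}{\sum_{j\le k}w_j}\ge\frac{kw_k}{k-1+w_k}=k\tau_k.
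\]
Both inequalities become tight when $c_1=\dots=c_{k-1}$ and all costs after the $k$-th tend to infinity. \hfill\qed
\end{proof}

Our rule admits the agents in order of cost. The first starts with all of the work. The $k$-th then receives $\tau_k$, taken in equal parts from the $k-1$ agents before it.

\begin{definition}[Ladder rule]
Sort the reported costs, breaking ties by a fixed order on the agents. The agent of rank $k$ receives
\[
x_k=\tau_k-\sum_{m>k}\frac{\tau_m}{m-1}.
\]
\end{definition}

\begin{lemma}[Instance optimality]\label{lem:opt}
The ladder shares satisfy $x_1\ge\dots\ge x_n>0$ and form an $\alpha$-decentralized allocation. Every $\alpha$-decentralized $\yy$ has $SC(\cc,\yy)\ge SC(\cc,\xx)$.
\end{lemma}
\begin{proof}
The shares sum to $\tau_1=1$, and $x_n=\tau_n>0$. The quantity $1/(k\tau_k)=1+\frac{k-1}{k}(r_k^\alpha-1)$ is nondecreasing in $k$, so
\[
x_k-x_{k+1}=\frac{k\tau_k-(k+1)\tau_{k+1}}{k}\ge0.
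\]
Summing the shares gives $T_k(\xx)=\sum_{m\ge k}\frac{k-1}{m-1}\tau_m$ for $k\ge2$. Hence $\xx$ satisfies \eqref{eq:rec} with equality.

If $\yy$ satisfies \eqref{eq:rec}, downward induction from $k=n+1$ gives $T_k(\yy)\ge T_k(\xx)$ for all $k\ge2$. By the rearrangement inequality and summation by parts,
\begin{equation}\label{eq:abel}
SC(\cc,\yy)\ge\sum_kc_ky_{(k)}=c_1+\sum_{k\ge2}(c_k-c_{k-1})T_k(\yy).
\end{equation}
For $\xx$ this holds with equality, and the claim follows. \hfill\qed
\end{proof}

The rule is also \emph{monotone}: raising a report never increases the reporter's share (\Cref{lem:mono} in \Cref{app:ladder}). By Myerson's lemma~\cite{Myerson,AT}, a monotone rule is DSIC, with nonnegative utility for truthful agents, under the payments
\[
p_i(\mathbf b)=b_ix_i(\mathbf b)+\int_{b_i}^\infty x_i(z,\mathbf b_{-i})\,dz,
\]
provided the integral is finite. It is finite for $\alpha>1$, since a large report $z$ receives $\tau_n=O(z^{-\alpha})$. For $\alpha=1$ it diverges, as it does for the $1$-PAR. In that case we assume a known upper bound on costs and reports and integrate only up to it.

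\begin{theorem}\label{thm:ladder}
For $\alpha>1$, the ladder mechanism is DSIC and $\alpha$-decentralized. Its social cost is at most that of the $\alpha$-PAR on every instance, and its approximation is at most
\[
\frac{\alpha}{\alpha-1}
\]
for every $n$. No $\alpha$-decentralized rule, truthful or not, satisfies a smaller bound for all $n$. For $\alpha=1$ and each $n$, the optimal bound is $1+\sum_{k=1}^{n-1}1/k$, and the ladder rule achieves it.
\end{theorem}
\begin{proof}
Truthfulness was discussed above. Decentralization and the comparison with the $\alpha$-PAR follow from \Cref{lem:par,lem:opt}. Let $\mu_k=(r_1+\dots+r_k)/k$, a nondecreasing sequence with $\mu_1=1$. From the definition of the rule,
\begin{equation}\label{eq:excess}
\frac{SC(\cc,\xx)}{c_1}-1=\sum_{k=2}^n\tau_k(r_k-\mu_{k-1})=\sum_{k=2}^nk\tau_k\,(\mu_k-\mu_{k-1}).
\end{equation}
Using $r_1=1$, then $r_j\le r_k$ for $j\le k$, and then Jensen's inequality,
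\[
\frac1{k\tau_k}=\frac{1+(k-1)r_k^\alpha}{k}\ge\frac1k\sum_{j\le k}r_j^\alpha\ge\mu_k^\alpha.
\]
For $\alpha>1$, the sum in \eqref{eq:excess} is therefore at most
\[
\sum_{k=2}^n\mu_k^{-\alpha}(\mu_k-\mu_{k-1})\le\int_1^\infty z^{-\alpha}\,dz=\frac1{\alpha-1}.
\]
For $\alpha=1$, its $k$-th term is at most $\tau_kr_k\le1/(k-1)$. Both estimates are tight for the ladder rule (\Cref{lem:tight} in \Cref{app:ladder}). By \Cref{lem:opt}, no $\alpha$-decentralized rule does better. \hfill\qed
\end{proof}

The ladder rule preserves the worst-case guarantees of the $\alpha$-PAR, but on a given instance it may be more concentrated. Any improvement must allow this: by \eqref{eq:abel}, an allocation whose tails $T_k$ are all at least those of the $\alpha$-PAR costs at least as much.

For $\alpha\ge2$, the order of the loss does not depend on our choice to bound leads. Suppose we required only the coalition bounds $T_k\ge\tau_k$. On the costs $(1,r,\dots,r)$ with $r=\alpha/(\alpha-1)$, every agent must still receive $\tau_n$. The approximation is then at least $1+(n-1)(r-1)\tau_n$, which tends to $1+(1-1/\alpha)^\alpha/(\alpha-1)\ge1+\frac1{4(\alpha-1)}$.

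Like the $\alpha$-PAR, the ladder mechanism relies on each agent reporting once. We now remove that assumption.

\section{Roster Mechanism}\label{sec:roster}

The protocol cannot count its suppliers, but under complete information the suppliers can. We ask them to agree on a list of costs and pay them a small rent for doing so. An agent who adds an identity breaks the agreement and loses the rent.

A \emph{roster} is a vector $\qq=(q_1\le\dots\le q_k)$ of positive numbers, of any length $k\ge2$. We call its indices \emph{seats}. Fix $\varepsilon>0$ and a target rule $\xi$ that assigns to each roster an allocation $\xi(\qq)$ with all shares positive. Define the slack $\sigma(\qq)=\varepsilon q_1/k$ and the rents
\[
U_1(\qq)=q_2-q_1+\sigma(\qq),\qquad U_j(\qq)=\sigma(\qq)\quad(j\ge2).
\]
There are two kinds of message. A \emph{claim} $(\qq,j)$ names a roster and one of its seats, and its \emph{ask} is $q_j$. An \emph{offer} $(y,a)$ names a share $y\in(0,1]$ and an ask $a>0$.

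\begin{definition}[Roster mechanism]
A bid is a nonempty finite bundle of messages, and it receives their total share and payment. The mechanism pools all messages and applies one of three rules.
\begin{enumerate}
\item \emph{Agreement.} The messages are exactly one claim for each seat of a single roster $\qq$. Claim $(\qq,j)$ receives $\xi_j(\qq)$ and is paid $q_j\xi_j(\qq)+U_j(\qq)$.
\item \emph{Replacement.} The messages are exactly one offer $(y,a)$ and at least one claim, the claims are for distinct seats of a single roster $\qq$, the set $J$ of unclaimed seats is nonempty, and
\begin{equation}\label{eq:menu}
\Bigl(a-\max_{j\in J}q_j\Bigr)y<|J|\sum_{j\in J}U_j(\qq).
\end{equation}
The offer receives $y$ and the claims split $1-y$ equally. Each message is paid its ask per unit of work.
\item \emph{Default.} In every other case, the messages with the lowest ask split the work equally and are paid that ask per unit. In addition, all messages share a tip equally. The tip is the least $\sigma(\qq)$ over the rosters named in claims, or $1$ if there are no claims.
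\end{enumerate}
\end{definition}

Because bids are bundles, Sybil-proofness holds for a trivial reason. The substance of the next theorem is that extra messages never help in equilibrium, and that no equilibrium has one agent posing as several.

\begin{theorem}\label{thm:roster}
For every target rule $\xi$ with positive shares and every $\varepsilon>0$, the roster mechanism is Sybil-proof and ex-post safe. For every $n\ge2$ and $\cc$, it has a PNE. Every PNE is safe, has allocation $\xi(\cc)$ up to permuting agents of equal cost, and has total payment
\[
SC(\cc,\xi(\cc))+c_2-c_1+\varepsilon c_1.
\]
\end{theorem}
\begin{proof}
Several bids can be merged into one bundle without changing the outcome, so the mechanism is Sybil-proof. Each rule pays every message at least its ask per unit, so a message with ask at least $c$ is safe for $c$. The offer $(1,c)$ earns a positive tip against any other offer. This proves ex-post safety.

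\emph{Existence.} Let each agent $i$ send only the claim $(\cc,i)$, for utility $U_i(\cc)$. Suppose $i$ deviates. The other $n-1$ claims remain, so Agreement applies only if $i$'s message is unchanged. Under Replacement we must have $\qq=\cc$ and $J=\{i\}$, and $i$'s only message is the offer. Its utility is then less than $U_i(\cc)$ by \eqref{eq:menu}. Under Default, any work that $i$ receives is paid at most $\min_{j\ne i}c_j$ per unit, and the tip is at most $\sigma(\cc)$. Its utility is at most
\[
\max\Bigl\{0,\ \min_{j\ne i}c_j-c_i\Bigr\}+\sigma(\cc)=U_i(\cc).
\]

\emph{Every PNE is an Agreement.} Some message is sent, since otherwise any agent could profit from an offer with a high ask. Under Replacement, the sender of the offer can raise $a$ slightly, because \eqref{eq:menu} is strict. Under Default, choose an agent who did not send all of the messages, and let it add two offers whose asks exceed all others. Default still applies, the work and the tip are unchanged, and the agent's fraction of the tip strictly increases.

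\emph{The roster is the true one.} Consider a PNE with Agreement on $\qq$, and drop $\qq$ from the notation. An agent with no seat could add two such offers and earn part of a tip without working. So each agent holds a nonempty set $J$ of seats, and since $n\ge2$, nobody holds all of them.

Suppose $|J|\ge2$ for some agent. It can replace its claims with the offer given by
\[
y=\sum_{j\in J}\xi_j,\qquad ay=\sum_{j\in J}\Bigl(q_j\xi_j+\tfrac32U_j\Bigr).
\]
This satisfies \eqref{eq:menu} and earns more for the same work. Hence each agent holds exactly one seat.

Suppose agent $i$ holds seat $j$ and $q_j\ne c_i$. Its utility is $(q_j-c_i)\xi_j+U_j$. As $0<\xi_j<1$, some $y\in(0,1)$ has $(q_j-c_i)y>(q_j-c_i)\xi_j$. For $0<\eta<U_j$, replacing the claim with the offer $(y,\,q_j+(U_j-\eta)/y)$ satisfies \eqref{eq:menu} and yields $(q_j-c_i)y+U_j-\eta$. This is an improvement for small $\eta$.

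Thus $\qq=\cc$, and each agent sends one claim whose ask is its own cost. Safety, the allocation, and the total payment follow. \hfill\qed
\end{proof}

Taking $\xi$ to be the ladder rule carries \Cref{thm:ladder} over to free identities.

\begin{corollary}
For all $\alpha>1$ and $\varepsilon>0$, there is a Sybil-proof, ex-post safe mechanism that has a PNE for every $\cc$, and whose PNE are all safe and $\alpha$-decentralized. Its PoA is at most $\alpha/(\alpha-1)$, and its equilibrium payment is at most $c_2+\bigl(\frac1{\alpha-1}+\varepsilon\bigr)c_1$.
\end{corollary}

For comparison, the second-price auction pays $c_2$. The roster mechanism is demanding in another respect, since each bidder must write down every rival's cost. The next mechanism uses much shorter bids.

\section{Backstopped Contests}\label{sec:contest}

As in a Tullock contest, we allocate work in proportion to weights, at a price that falls as the total weight grows. To make bidding safe, we let each bid cancel the contest if the price falls too far, in which case a first-price auction is held. This creates a temptation: the cheapest agent may cancel on purpose and take the whole job. We remove it by paying larger shares a higher unit price.

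Fix $\alpha\ge1$ and $\lambda=3/\alpha$. For $x\in[0,1)$, let
\[
\gamma(x)=\Bigl(1+\frac{x^2}{1-x}\Bigr)^{-1/\alpha},\qquad h(x)=(1-x)^{-\lambda}\int_0^x(1-z)^\lambda\gamma(z)\,dz.
\]
The function $\gamma$ is a continuous decreasing bijection from $[0,1)$ to $(0,1]$.

\begin{definition}[Backstopped contest]
A bid $(w,f,a)$ consists of a weight $w>0$, a floor $f\ge0$, and an ask $a\ge0$. Let $S$ be the total weight and $P=S^{-\lambda}$ the price. If there are at least two bids and $P$ strictly exceeds every floor, the \emph{contest} runs: a bid of weight $w$ receives $w/S$ and is paid $Ph(w/S)$. Otherwise the \emph{backstop} runs: the bids with the lowest ask split the work in proportion to their weights and are paid that ask per unit.
\end{definition}

We need three properties of $h$, proved in \Cref{app:contest}. The first deters splitting, the second deters cancellation, and the third bounds payments.

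\begin{lemma}[Payment curve]\label{lem:h}
For $x,y\ge0$ with $x+y<1$:
\begin{enumerate}
\item[(i)] $h(x+y)\ge h(x)+h(y)$;
\item[(ii)] $h(x)\ge x+(1-x)(1-\gamma(x))\ge x$;
\item[(iii)] $h(x)\le x(1-x)^{-\lambda}$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:sybil}
The backstopped contest is Sybil-proof and ex-post safe, and every bid $(w,c,c)$ is safe for $c$.
\end{lemma}
\begin{proof}
Let an agent with cost $c$ replace its bids $(w_k,f_k,a_k)$ by the single bid
\[
\Bigl(\sum_kw_k,\ \max_kf_k,\ \max\{c,\min_ka_k\}\Bigr).
\]
Against any nonempty $t$, the price and the choice between contest and backstop are unchanged. In the contest, the agent has the same share and, by \Cref{lem:h}(i), is paid at least as much. In the backstop, if $\min_ka_k\le c$, its utility was at most $0$ and is now $0$. Otherwise its lowest ask is the same, exceeds $c$, and carries at least as much weight as before.

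The bid $(w,c,c)$ earns $0$ in the backstop. In the contest it is paid at least $P>c$ per unit, by \Cref{lem:h}(ii). If $w^{-\lambda}>c$, the contest does run against a rival bid of small weight and floor $0$. \hfill\qed
\end{proof}

We next identify the equilibrium allocation. The sum $\sum_i\gamma^{-1}(\min\{1,c_i/P\})$ is continuous in $P$, vanishes for $P\le c_1$, increases strictly from there, and tends to $n\ge2$. It therefore equals $1$ at a unique price $P^*$. Let
\[
x_i^*=\gamma^{-1}(\min\{1,c_i/P^*\}).
\]
These shares are nonincreasing in $i$ and less than $1$. Hence $x_1^*,x_2^*>0$ and $c_2<P^*$.

\begin{theorem}\label{thm:contest}
For all $\alpha\ge1$, $n\ge2$, and $\cc$, the backstopped contest has a safe PNE with allocation $\xx^*$, and
\[
\max_ix_i^*\le\frac{c_2^\alpha}{c_1^\alpha+c_2^\alpha}.
\]
If $c_1<c_2$, every PNE has allocation $\xx^*$. If $c_1=c_2$, any PNE with another allocation divides the work among two or more agents of cost $c_1$, at zero profit. In all cases, no PNE is winner-take-all, the PoA is at most $1+1/\alpha$, and the equilibrium payment is at most $12^{1/\alpha}(c_2/c_1)^3c_2$.
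\end{theorem}
\begin{proof}
Suppose agent $i$'s rivals have total weight $W>0$. By choosing the weight of one bid, or abstaining, $i$ selects a share $y\in[0,1)$ and with it the price $P(y)=W^{-\lambda}(1-y)^\lambda$. If the contest runs, its utility is
\[
V_i(y)=W^{-\lambda}\int_0^y(1-z)^\lambda\gamma(z)\,dz-c_iy,\qquad\text{with}\quad V_i'(y)=P(y)\gamma(y)-c_i.
\]
The derivative is strictly decreasing. Thus $y$ is a local maximizer of $V_i$ if and only if it is the global one, and this happens exactly when
\begin{equation}\label{eq:foc}
y=\gamma^{-1}(\min\{1,c_i/P(y)\}).
\end{equation}

\emph{Existence.} Let each agent with $x_i^*>0$ bid $\bigl(x_i^*(P^*)^{-1/\lambda},c_i,c_i\bigr)$, and let the rest abstain. This profile is safe, and the contest runs at price $P^*$. Every agent faces a rival bid, so by \Cref{lem:sybil} it suffices to consider deviations with at most one bid. By \eqref{eq:foc}, none that keeps the contest running is profitable. In the backstop, some rival ask is at most $c_2<P^*$, so $i$ earns at most $\max\{0,P^*-c_i\}$. This is $0$ if $x_i^*=0$. Otherwise $c_i=P^*\gamma(x_i^*)$, and by \Cref{lem:h}(ii) the agent already earns
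\[
P^*\bigl(h(x_i^*)-x_i^*\gamma(x_i^*)\bigr)\ge P^*\bigl(1-\gamma(x_i^*)\bigr)=P^*-c_i.
\]

\emph{Characterization.} In any PNE every agent faces a rival bid, since a lone bid is paid whatever it asks. Suppose first that the contest runs, at price $P$, and let $x_i$ be the total share of agent $i$. Its utility is at most $V_i(x_i)$ by \Cref{lem:h}(i). All floors are strictly below $P$. So for every $y>0$ near $x_i$, a single bid with floor $0$ keeps the contest running and earns $V_i(y)$. Hence $x_i$ is a local maximizer of $V_i$. Then \eqref{eq:foc} holds for all $i$, which forces $P=P^*$ and $\xx=\xx^*$.

Suppose instead that the backstop runs. Let $a$ be the lowest ask and $I$ the set of agents who submitted it. Any agent can force the backstop by naming a high floor. If $|I|=1$, that agent could do so with a slightly higher ask and still win everything. So $|I|\ge2$ and all shares are below $1$. If $a>c_1$, agent~1 gains by undercutting $a$ slightly. So $a\le c_1$. Each $i\in I$ has a positive share and could abstain, so $c_i\le a$. Therefore $c_i=a=c_1$ for all $i\in I$. This is the second kind of PNE in the statement, with social cost and payment $c_1$.

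\emph{Bounds.} Write $x=x_1^*$ and $y=1-x$, and note that $\gamma(z)^\alpha=(1-z)/(1-z+z^2)$, where the denominator is symmetric under $z\mapsto1-z$ and at most $1$. Since $x_2^*\le y$,
\[
\frac{c_2}{c_1}=\frac{\gamma(x_2^*)}{\gamma(x)}\ge\frac{\gamma(y)}{\gamma(x)}=\Bigl(\frac xy\Bigr)^{1/\alpha}.
\]
This is the bound on the largest share, and it gives $1/y\le1+r_2^\alpha\le2r_2^\alpha$. Every agent with a positive share has cost below $P^*=c_1/\gamma(x)\le c_1y^{-1/\alpha}$. By the weighted AM--GM inequality,
\[
\frac{SC(\cc,\xx^*)}{c_1}\le1-y+y^{1-1/\alpha}\le1-y+\Bigl(1-\frac1\alpha\Bigr)y+\frac1\alpha\le1+\frac1\alpha.
\]
Finally, $x_2^*\le1/2$ gives $P^*\le c_2/\gamma(1/2)=(3/2)^{1/\alpha}c_2$. By \Cref{lem:h}(iii), the contest pays at most $P^*y^{-\lambda}\le12^{1/\alpha}r_2^3c_2$ in total. \hfill\qed
\end{proof}

The share bound equals $1-\tau_2$, so $\xx^*$ matches the $\alpha$-PAR's guarantee against a single dominant agent in terms of $c_2/c_1$. It is not $\alpha$-decentralized in general, because agents with $c_i\ge P^*$ receive nothing. This is why its PoA can be below $\alpha/(\alpha-1)$.

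\section{Limits of Safe Equilibria}\label{sec:limits}

A safe bid remains safe when a cheaper agent copies it. This observation constrains every permissionless mechanism, whatever its bids look like.

\begin{lemma}[Copying]\label{lem:copy}
A strategy that is safe for $c$ is safe for every $c'\le c$, and a union of strategies safe for $c$ is safe for $c$. If $t$ is nonempty and safe for $c$, then playing $Nt$ against $t$ yields the share $N/(N+1)$ and
\[
u_{c'}(Nt,t)\ge(c-c')\frac{N}{N+1}.
\]
\end{lemma}
\begin{proof}
Lowering the cost from $c$ to $c'$ adds $c-c'$ times the share to the utility. For unions, use $u_c(s+s',t)=u_c(s,s'+t)+u_c(s',s+t)$. Finally, the $N+1$ copies of $t$ receive equal shares, and $Nt$ is safe for $c$. \hfill\qed
\end{proof}

The first consequence is that the payment in \Cref{thm:roster} is optimal up to the term $\varepsilon c_1$.

\begin{theorem}\label{thm:payment}
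In any permissionless mechanism, a safe PNE with allocation $\xx$ and $x_1<1$ has total payment at least $SC(\cc,\xx)+c_2-c_1$.
\end{theorem}
\begin{proof}
The bids $t$ of agents $2,\dots,n$ are nonempty and safe for $c_2$. Agent~1 could play $Nt$ for any $N$, so its utility is at least $c_2-c_1$. All other utilities are nonnegative, and the total payment is the social cost plus the sum of utilities. \hfill\qed
\end{proof}

Our two permissionless mechanisms rule out unwanted equilibria through deviations whose gains may be tiny. The second consequence is that this cannot be avoided. Both mechanisms satisfy the hypothesis below, since their payments to identical agents are bounded independently of the number of agents.

\begin{theorem}\label{thm:approx}
Fix a permissionless mechanism and a cost $c$. Suppose that for each $k\ge2$, the game with $k$ agents of cost $c$ has a safe PNE that allocates the work, and that the total payment in these equilibria is $o(k)$. Then for every $\cc$ with $c_2=c$ and every $\delta>0$, there is a safe $\delta$-PNE with $x_1\ge1-\delta$.
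\end{theorem}
\begin{proof}
In the equilibrium with $k$ identical agents, set aside one agent who bids. Utilities are nonnegative and sum to $o(k)$, so for large $k$ some other agent has utility at most $\delta/2$. Let $t$ be the bids that this agent faces. Then $t$ is nonempty and safe for $c$, and
\begin{equation}\label{eq:block}
u_c(s,t)\le\delta/2\quad\text{for every strategy }s.
\end{equation}
Choose $N\ge1$ with $\max\{1,c-c_1\}/(N+1)\le\delta/2$. In the game with costs $\cc$, let agent~1 play $Nt$, let agent~2 play $t$, and let the rest abstain. By \Cref{lem:copy}, this profile is safe and $x_1=N/(N+1)\ge1-\delta$.

Agent~1 earns at least $c-c_1-\delta/2$. By \eqref{eq:block}, no strategy earns it more than $c-c_1+\delta/2$. An agent $i\ge2$ has nonnegative utility and faces $mt$ with $m\in\{N,N+1\}$. Since $c_i\ge c$ and $(m-1)t$ is safe for $c$, every strategy $s$ satisfies
\begin{align*}
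u_{c_i}(s,mt)&\le u_c(s,mt)+u_c\bigl((m-1)t,\,s+t\bigr)\\
&=u_c\bigl(s+(m-1)t,\,t\bigr)\le\delta/2.
\end{align*}
So no agent can gain more than $\delta$. \hfill\qed
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For $\alpha>1$, the worst-case decentralization of the $\alpha$-PAR, in the sense of \Cref{def:dec}, costs a factor of exactly $\alpha/(\alpha-1)$ over all market sizes. That factor is achievable in dominant strategies when identities are verified, and in safe pure equilibria when identities are free and information is complete. Free identities nevertheless have a price. The cheapest supplier must be left its second-price profit, and nearly winner-take-all outcomes survive as approximate equilibria.

\paragraph*{Model extensions}
Our uniqueness results are for pure equilibria, and we make no claim about mixed or Bayesian ones. We do not know whether a mechanism that is continuous in a scalar bid can be Sybil-proof and have safe non-winner-take-all equilibria. It is also open whether bids of constant dimension can attain the payment of \Cref{thm:payment} without encoding a roster in them.

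\paragraph*{Empirical extensions}
\Cref{thm:approx} makes equilibrium selection the main practical question. Simulating learning bidders in the backstopped contest would indicate whether play settles at $\xx^*$ or drifts toward the backstop.

\appendix

\section{Supplementary Material}

\subsection{\Cref{sec:ladder} Proofs}\label{app:ladder}

\begin{lemma}[Monotonicity]\label{lem:mono}
Under the ladder rule, an agent's share is nonincreasing in its own report.
\end{lemma}
\begin{proof}
Fix the other reports. They cut $(0,\infty)$ into finitely many open intervals, on each of which the agent's rank $k$ is constant. If $k\ge2$, its report enters $x_k$ only through $\tau_k$, which decreases as the report rises. If $k=1$, raising the report lowers $r_m$ and raises $\tau_m$ for every $m\ge2$, so $x_1=1-\sum_{m\ge2}\tau_m/(m-1)$ decreases.

It remains to consider a point where the report equals a rival's. The share of each fixed rank is continuous in the reports. The agent's ranks just before, at, and just after this point are nondecreasing, and shares are nonincreasing in rank by \Cref{lem:opt}. Any jump is therefore downward. \hfill\qed
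\end{proof}

\begin{lemma}[Worst-case instances]\label{lem:tight}
For $\alpha>1$, the supremum of \eqref{eq:excess} over all $n$ and $\cc$ is $1/(\alpha-1)$. For $\alpha=1$ and fixed $n$, it is $\sum_{k=1}^{n-1}1/k$.
\end{lemma}
\begin{proof}
The upper bounds appear in the proof of \Cref{thm:ladder}. Let $\alpha>1$, fix $1=z_0<z_1<\dots<z_m$, and take $N^\ell$ agents of cost $z_\ell$ for $\ell=0,\dots,m$. As $N\to\infty$, the value of $\mu_k$ at the last agent of group $\ell$ tends to $z_\ell$. Since $k\tau_k\ge r_k^{-\alpha}$, the limit inferior of \eqref{eq:excess} is at least
\[
\sum_{\ell=1}^mz_\ell^{-\alpha}(z_\ell-z_{\ell-1}).
\]
These Riemann sums come arbitrarily close to $\int_1^\infty z^{-\alpha}\,dz=1/(\alpha-1)$.

For $\alpha=1$, take $c_k=R^{k-1}$. Then $\mu_{k-1}\le r_k/R$, so $\tau_k(r_k-\mu_{k-1})\to1/(k-1)$ as $R\to\infty$, for each $k\ge2$. \hfill\qed
\end{proof}

\subsection{\Cref{sec:contest} Proofs}\label{app:contest}

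We prove \Cref{lem:h}.

\begin{proof}
Part (iii) holds because the integrand in the definition of $h$ is at most $1$. The other parts are immediate at $x=0$, so fix $x\in(0,1)$ and let $v=\lambda x/(1-x)$. Differentiating $h$ gives
\begin{equation}\label{eq:ode}
h'(x)=\gamma(x)+v\,\frac{h(x)}{x}.
\end{equation}
Also, since $\lambda=3/\alpha$,
\begin{equation}\label{eq:gamma}
1-\gamma(x)\le-\ln\gamma(x)\le\frac{x^2}{\alpha(1-x)}\le\frac v3.
\end{equation}

For (i), we show that $h(x)/x$ is nondecreasing. By \eqref{eq:ode},
\[
xh'(x)-h(x)=x\gamma(x)-(1-v)h(x),
\]
which is nonnegative if $v\ge1$. Suppose $v<1$. For $0\le z\le x$ we have $\bigl(\frac{1-z}{1-x}\bigr)^\lambda\le\exp\bigl(\lambda\frac{x-z}{1-x}\bigr)$. Integrating and using $\gamma\le1$ gives $h(x)\le x(e^v-1)/v$. Hence, by \eqref{eq:gamma},
\[
(1-v)\frac{h(x)}x\le\frac{(1-v)(e^v-1)}{v}=1-\sum_{k\ge1}\frac{k\,v^k}{(k+1)!}\le1-\frac v2\le\gamma(x).
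\]
So $xh'(x)\ge h(x)$ in both cases. It follows that $h(x)\le\frac{x}{x+y}h(x+y)$ and $h(y)\le\frac{y}{x+y}h(x+y)$, and adding these proves (i).

For (ii), note that $h(x)/x\to\gamma(0)=1$ as $x\to0$, so $h(x)\ge x$. Then \eqref{eq:ode} and \eqref{eq:gamma} give
\[
h'(x)\ge1+\frac{2v}3\ge1+\frac{2x}\alpha.
\]
Integrating from $0$ and using \eqref{eq:gamma} once more,
\[
h(x)\ge x+\frac{x^2}\alpha\ge x+(1-x)(1-\gamma(x)).
\]
\hfill\qed
\end{proof}

\end{document}
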